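# A Blind Phase before Positional Learning in a Solvable Model of Dot-Product Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the solvable attention model of Cui, Behrens, Krzakala and Zdeborová, the trained layer is reported to attend by position when data are scarce and by meaning when data are plentiful. We ask how much data positional attention itself requires. We consider $n=\alpha d$ sentences of isotropic Gaussian tokens in dimension $d\to\infty$, with fixed length, ridge regularization, and a rank-one target. The attention maps are even, as bias-free dot-product attention is.

Let the weights have $r$ columns, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of the Gram matrix of the positional encodings, in units of the token variance. We prove that every near-minimizer of the loss ignores the encodings when $\alpha<1/(s_1^2+\cdots+s_r^2)$. As a bound over all such attention maps, targets and ridge strengths, this threshold is exact. Rank-one softmax attention with centered encodings attains it.

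For the original two-token model with weak enough regularization, we deduce a *blind* phase, in which the minimizer is nonzero but neither positional nor semantic. The replica-symmetric characterization of the minimizer is false there. For a purely positional target and $\alpha\to0$, we show that the training loss is governed by a Sherrington–Kirkpatrick ground state.

## 1 Introduction

An attention layer can relate tokens through their positions or through their contents. Cui, Behrens, Krzakala and Zdeborová [1] introduced a model in which these two mechanisms compete. Their heuristic analysis finds a critical sample complexity $\alpha_c$, with a positional global minimum below it and a semantic one above it.

In that picture, position is the default. This seems natural: the semantic direction is hidden in the labels, whereas the positional encodings are chosen by the designer and added to every input. *Does the layer nevertheless need a minimum amount of data before it can use them?*

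It does, because of a symmetry. Dot-product scores are unchanged when all the tokens of one sentence change sign. The layer therefore sees a sentence with encodings $p$ only as a sample of an unlabeled Gaussian mixture with centers $\pm p$. Ridge-regularized training has no preferred direction, so the layer must find its own encodings by clustering. Clustering has a threshold.

Our contributions, in the setting of Section 3, are as follows.

- We give an *explicit threshold* $\alpha_p$ below which positional encodings do not change the limiting training loss and no near-minimizer uses them. This holds for every fixed length and rank, without convexity or replica symmetry. No larger threshold holds for the whole class of models.
- In the two-token model of [1], with weak enough regularization, we exhibit a *blind phase*. For strong encodings we prove that a positional phase follows it, even when the target is purely semantic.
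- We show that the closed-form characterization of [1] *fails in the blind phase*. For a purely positional target, we give the correct two-term expansion of the loss at small sample complexity.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the threshold, Section 5 describes the phases around it, and Section 6 lists limitations. The appendices contain all proofs.

## 2 Related work

**Theory of attention.** For the model of [1], Arnaboldi et al. [2] study the population loss and one-pass SGD. They note that the model is even and that zero overlap is a saddle point. Troiani et al. [3] obtain weak recovery thresholds for the *teacher* weights of attention networks. Neither work gives a threshold for the use of known encodings by the empirical minimizer. For a multi-head model with a sign-flipping feature, Catteau et al. [4] predict a phase that fits only sample fluctuations. Their computation assumes replica symmetry.

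**Non-convex empirical risk minimization.** Exact asymptotics have been proved under a stability condition [5], or when the landscape is topologically trivial [6]. Beyond these regimes, Montanari and Zhou [7] characterize values reached by message passing and conjecture a formula for the optimum. Our threshold constrains all near-minimizers without requiring the optimal value to be known.

**Spiked models and spin glasses.** The threshold is of Baik–Ben Arous–Péché type [8]. We use second moment methods developed for Gaussian mixtures [9] and phase retrieval [10], and the weighting in Appendix C is in the spirit of [11]. Such bounds constrain a single estimator. To reach all near-minimizers we add a stretching argument, a zero-temperature version of reading an overlap from the derivative of a free energy. Reducing a fit to a quadratic problem in signs appears in [12, 13]. Strengthening Gordon's inequality [14] through large deviations is an idea of Stojnic [15].

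## 3 Low-rank attention with positional encodings

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) and $o_P(1)$ refer to $d\to\infty$ with $n/d\to\alpha>0$ and all other parameters fixed.

**Data and encodings.** The sentences $x^1,\dots,x^n\in\mathbb R^{L\times d}$ have independent $\mathcal N(0,1)$ entries. The encodings $p\in\mathbb R^{L\times d}$ are deterministic, and $\Gamma=pp^\top$ does not depend on $d$. Its eigenvalues are $s_1\ge\dots\ge s_L$, and we set $s_i=0$ for $i>L$.

**Target and student.** The target is $\mathtt T(xw_\star)\,x$, with $w_\star$ uniform on the unit sphere. The student is $\mathtt S((x+p)w)\,(x+p)$, with $w\in\mathbb R^{d\times r}$.

**Assumption 3.1.** The maps $\mathtt T:\mathbb R^L\to\mathbb R^{L\times L}$ and $\mathtt S:\mathbb R^{L\times r}\to\mathbb R^{L\times L}$ are bounded and even. Each satisfies $|f(z)-f(z')|\le C(1+|z|+|z'|)\,|z-z'|$.

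This assumption is in force throughout. It covers tied attention $\mathrm{softmax}(zz^\top)$. It also covers untied attention, with queries and keys stacked in $w$.

**Empirical risk.** For $\lambda>0$ we minimize
$$
\mathcal L_p(w)=\frac1d\sum_{\mu=1}^n\frac1{2d}\big|\mathtt T(x^\mu w_\star)x^\mu-\mathtt S((x^\mu+p)w)(x^\mu+p)\big|^2+\frac\lambda2|w|^2 .
$$
The loss without encodings is $\mathcal L_0$. As observed in [1], $\mathcal L_p$ is asymptotically equal to the *reduced loss*
$$
\frac1d\sum_\mu \ell\big((x^\mu+p)w,\;x^\mu w_\star\big)+\frac\lambda2|w|^2,\qquad \ell(z,h)=\tfrac12|\mathtt T(h)-\mathtt S(z)|^2 .
$$
The positional overlap is $m=pw$ and the semantic overlap is $\theta=w^\top w_\star$.

The weights $Q$ and token variance $\sigma^2$ of [1] are recovered by taking $w=\sigma Q/\sqrt d$ and replacing $\Gamma,\lambda,\mathtt T(\cdot)$ by $\Gamma/\sigma^2,\lambda/\sigma^4,\mathtt T(\sigma\,\cdot)$. Their Gaussian teacher vector changes the loss by $o_P(1)$.

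## 4 A threshold for positional learning

Our **main technical result** concerns the sample complexity
$$
\alpha_p=\frac1{s_1^2+\dots+s_r^2}.
$$

**Theorem 4.1.** *Let $\alpha<\alpha_p$ and $\lambda>0$. Then $\min\mathcal L_p-\min\mathcal L_0=o_P(1)$. Moreover, there is $c>0$ such that, uniformly on each fixed ball $|w|\le B$,*
$$
\mathcal L_p(w)\ge\min\mathcal L_p+c\,|m|^2-o_P(1).
$$
*In particular, $m\to0$ in probability for all minimizers, and for all $w$ whose loss is within $o(1)$ of the minimum.*

The threshold does not depend on the target. Below it, the encodings are ignored even if the target attention matrix is a fixed function of position.

The proof has two steps. Below $\alpha_p$, the data taken up to signs cannot be reliably distinguished from data without encodings. This remains true after a slight stretch along the encodings, so stretching does not change the minimal loss. But stretching would let any $w$ with $m\ne0$ produce the same attention matrices with a smaller norm. Such a $w$ cannot be nearly optimal.

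We call the minimizer *positional* if, for some $c>0$, w.h.p. every minimizer has $|m|\ge c$. Let $S_0=\mathbf 1\mathbf 1^\top/L$ denote uniform attention.

**Theorem 4.2.** *Let $L\ge2$ and $p\neq0$.*

*(a) For every $r$ there are $\mathtt S$ and $\mathtt T$ satisfying Assumption 3.1 such that, for every $\alpha>\alpha_p$, the minimizer is positional for $\lambda$ in a nonempty open interval.*

*(b) Suppose the rows of $p$ sum to zero, and let $a$ be a top unit eigenvector of $\Gamma$. Take $\mathtt S(z)=\mathrm{softmax}(zz^\top)$ and $\mathtt T\equiv S_0+\delta aa^\top$, with $0<\delta\le1/(4L)$, or $0<\delta\le1$ if $L=2$. For every $\alpha>1/s_1^2$, the minimizer is positional for $\lambda$ in a nonempty open interval.*

Part (b) shows that tied softmax attention with centered encodings attains $\alpha_p$ whenever the weights or the encodings have rank one. Both have rank one in the main example of [1].

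The same method applies to the semantic overlap.

**Theorem 4.3.** *Let $\alpha<1/(L(L+1))$ and $\lambda>0$. There is $c>0$ such that $\mathcal L_p(w)\ge\min\mathcal L_p+c|\theta|^2-o_P(1)$, uniformly on each fixed ball.*

The obstruction also affects training algorithms.

**Proposition 4.4.** *Fix $w_\star$ with $pw_\star=0$, and let $\alpha\sum_is_i^2<1$. Consider an algorithm that maps the pairs $(x^\mu+p,\mathtt T(x^\mu w_\star))$ to a nonzero $w$. Suppose that, in law, it is equivariant under orthogonal maps of $\mathbb R^d$ and unaffected by negating any input $x^\mu+p$. Then $\mathbb E\,[\,|m|^2/|w|^2]=O(d^{-1/2})$.*

This covers gradient descent and SGD on the reduced loss from an isotropic initialization, for any number of steps. In this regime, initializing along $p$, as in the experiments of [1], supplies information that these algorithms cannot extract from the data.

## 5 Blind-to-positional phase transition

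**The two-token model.** We now take the family studied in Section 5 of [1]. Here $L=2$, $r=1$, $p_1=-p_2$ and $\mathtt S(z)=\mathrm{softmax}(zz^\top)$. With $a=(1,-1)/\sqrt2$, the target is
$$
\mathtt T(h)=(1-\omega)\,\mathrm{softmax}(\rho\, hh^\top)+\omega\,(S_0+\delta aa^\top),
$$
where $\omega\in[0,1]$, $\rho>0$ and $\delta\in(0,1]$. Put $s=2|p_1|^2$, so that $\alpha_p=1/s^2$.

**Theorem 5.1.** *Let $0<\lambda<1-\omega+\omega\delta$.*

*(a) (Blind phase.) If $\alpha<\min(1/s^2,1/6)$, all minimizers have $m\to0$ and $\theta\to0$ in probability. For some $c>0$, w.h.p. they all have $|w|\ge c$.*

*(b) (Positional phase.) There are $C_0,\alpha_0>0$, independent of $s$, such that if $C_0/s^2\le\alpha\le\alpha_0$, the minimizer is positional and $\theta\to0$.*

The limiting test error depends on $w$ only through $m$, $\theta$ and $|w|$. A blind minimizer therefore generalizes like a random vector of the same norm. Part (b) includes $\omega=0$, so a positional minimizer is not evidence of a positional task.

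The main example of [1] has $\sigma=1/2$, $\omega=0.3$ and $\delta=0.2$. We read its encodings as $p_1=\mathbf 1_d/\sqrt d$, in line with its assumption $\|p\|=\Theta(1)$. Then $s=8$, and the minimizer is blind for $\alpha<1/64$ and every ridge strength below $0.0475$ in the units of [1]. This interval is small on the scale of their experiments, but halving the norm of the encodings multiplies $\alpha_p$ by sixteen.

**Failure of the closed-form characterization.** For $V>0$, let
$$
\mathcal M(y,h)=\min_z\Big\{\frac{|z-y|^2}{2V}+\ell(z,h)\Big\},
$$
and let $\mathrm{prox}(y,h)$ be the minimizer, which is unique for almost every $y$. Result 4.2 of [1] predicts the limit $q$ of $|w|^2$ and the training loss. When $m=\theta=0$, its equations give $q=V^2\sum_i\hat q_i$, and hence
$$
q=\alpha\,\mathbb E\big|\mathrm{prox}(\sqrt q\,\xi,h)-\sqrt q\,\xi\big|^2,\qquad
\epsilon_{\rm RS}=\alpha\,\mathbb E\,\mathcal M(\sqrt q\,\xi,h)-\frac q{2V}+\frac{\lambda q}2. \tag{1}
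$$
Here $\xi$ and $h$ are independent $\mathcal N(0,I_L)$ vectors. We use the normalization of $\mathcal M$ in Appendix C of [1] and restore the constant $\frac12|\mathtt T|^2$ dropped there.

**Theorem 5.2.** *Let $r=1$, with any $L$ and any $\mathtt S,\mathtt T$ satisfying Assumption 3.1. Let $q,V>0$ solve the first equation in (1). There is $\eta>0$ such that, w.h.p., $\mathcal L_p(w)\ge\epsilon_{\rm RS}+\eta$ for every $w$ with $|m|$, $|\theta|$ and $\big||w|^2-q\big|$ at most $\eta$.*

Thus Result 4.2 of [1] is false throughout the range of Theorem 5.1(a). No solution of its equations gives both the overlaps and the loss of the minimizer.

**A spin glass at small sample complexity.** Let $\omega=1$ and $0<\lambda<\delta$. Define $\tau_0\in(0,\delta)$, $u_0>0$ and $e_1$ by
$$
(\delta-\tau_0)(1-\tau_0^2)=\lambda,\qquad u_0^2=2\operatorname{artanh}\tau_0,\qquad e_1=\tfrac12(\delta-\tau_0)^2+\tfrac\lambda2u_0^2 .
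$$
With independent standard Gaussians $g_{\mu\nu}$, let
$$
\mathcal E(J)=\lim_{n\to\infty}\frac1n\,\mathbb E\max_{\varepsilon\in\{\pm1\}^n}\Big\{\frac1{\sqrt n}\sum_{\mu<\nu}g_{\mu\nu}\varepsilon_\mu\varepsilon_\nu+\frac J{2n}\Big(\sum_\mu\varepsilon_\mu\Big)^2\Big\}.
$$
This is the ground state energy of the Sherrington–Kirkpatrick (SK) model with ferromagnetic coupling $J$.

**Theorem 5.3.** *In this setting, fix $J\ge0$ and let $s=J/\sqrt\alpha$. Then*
$$
\min\mathcal L_p=\alpha e_1-\lambda u_0^2\,\alpha^{3/2}\big(\mathcal E(J)+o(1)\big),
$$
*where the error tends to zero in probability as $d\to\infty$ and then $\alpha\to0$.*

Each training sentence is fitted with one of two projections $\pm u_0a$, and this sign is its spin. Chance overlaps between sentences supply the random couplings. The encodings supply the ferromagnetic coupling $J=\sqrt{\alpha/\alpha_p}$.

We have $\mathcal E(J)\ge J/2$ and $\mathcal E(0)\le\sqrt{2/\pi}$. Hence, for *every* $\lambda\in(0,\delta)$ and every fixed ratio $\alpha/\alpha_p>8/\pi$, the minimizer is positional once $s$ is large.

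## 6 Limitations

The proofs use isotropic Gaussian tokens, a ridge penalty, encodings of bounded norm, and fixed length and rank. They also need evenness, which a query bias would break.

The threshold $\alpha_p$ is exact as a bound over targets and ridge strengths. For a given target and $\lambda$ the onset can come later, and we do not locate it exactly. For tied softmax attention with centered encodings, when weights and encodings both have rank at least two, we only place the optimal threshold in $[\alpha_p,1/s_1^2]$. We make no claim about the transition at $\alpha_c$, or about the validity of the equations of [1] near it.

## Conclusion

In this model, a bias-free attention layer must infer its positional encodings from the data, and it cannot do so below an explicit sample complexity. For weak regularization, the phase diagram of [1] therefore begins with a third phase, which the replica-symmetric equations do not describe. It would be interesting to determine whether a query bias removes this phase, and to find the training loss within it at fixed $\alpha$.

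## Appendix A. Preliminaries

For $Y=(Y^\mu)_\mu$, stacked as an $nL\times d$ matrix, and $h=(h^\mu)_\mu\in\mathbb R^{nL}$, put
$$
\mathcal R(w;Y,h)=\frac1d\sum_\mu\ell(Y^\mu w,h^\mu)+\frac\lambda2|w|^2,\qquad F(Y,h)=\min_w\mathcal R(w;Y,h).
$$
We write $x+p$ for the stack of the $x^\mu+p$. Unless stated otherwise, $h^\mu=x^\mu w_\star$. A *frame* is a matrix with orthonormal columns.

**Reduction.** We have $\max_\mu\|x^\mu x^{\mu\top}/d-I\|=o_P(1)$, and $\mathtt S$, $\mathtt T$ and $\|p\|$ are bounded. Hence $\sup_w|\mathcal L_p(w)-\mathcal R(w;x+p,h)|=o_P(1)$, and we may work with $\mathcal R$. Comparison with $w=0$ puts all near-minimizers in a fixed ball.

**Stability.** If $z,\tilde z,h,\tilde h$ have norm $O(\sqrt d)$, Assumption 3.1 and Cauchy–Schwarz give
$$
\frac1d\sum_\mu|\ell(z^\mu,h^\mu)-\ell(\tilde z^\mu,\tilde h^\mu)|\le C\,\frac{|z-\tilde z|+|h-\tilde h|}{\sqrt d}. \tag{2}
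$$
W.h.p. $\|x\|=O(\sqrt d)$. On bounded sets, $\mathcal R$ is therefore Lipschitz in $w$, and both $\mathcal R$ and $F$ are Lipschitz in $Y/\sqrt d$ for the operator norm, with constants independent of $d$. Also $|\mathcal R(w;x+p,h)-\mathcal R(w;x,h)|\le C|pw|$. Applying this at a minimizer gives, for any $c>0$,
$$
F(x+p,h)\le F(x,h)-c\ \text{ w.h.p.}\quad\Longrightarrow\quad\text{the minimizer is positional.} \tag{3}
$$

**Transfer.** Changing one sample changes $F$ by at most $\sup\ell/d$. Let $\mathbb P_0$ be a law with independent samples. McDiarmid's inequality gives $\mathbb P_0(|F-\mathbb E_0F|>\eta)\le2e^{-c\eta^2d}$. Suppose that $\mathbb P$ has density $\Lambda$ with respect to $\mathbb P_0$, and that $\mathbb E_0[\mathbf 1_E\Lambda^2]\le e^{o(d)}$ for an event with $\mathbb P(E)\to1$. By Cauchy–Schwarz,
$$
F-\mathbb E_0F\to0\quad\text{in }\mathbb P\text{-probability.} \tag{4}
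$$

**Stretching.** Let $U$ be a frame, $t>0$ and $Y_t=Y(I+tUU^\top)$. The weights $w_t=(I+tUU^\top)^{-1}w$ satisfy $Y_tw_t=Yw$. Comparing the penalties of $w$ and $w_t$ gives, for all $w$,
$$
\mathcal R(w;Y,h)\ge F(Y_t,h)+c_t|U^\top w|^2,\qquad c_t=\tfrac\lambda2\big(1-(1+t)^{-2}\big). \tag{5}
$$

## Appendix B. Proof of Theorem 4.1 and Proposition 4.4

Condition on $w_\star$ and let $f_d=\mathbb EF(x,h)$.

**Lemma B.1.** *Let $\mathcal K\subset\mathbb R^{L\times k}$ be compact, with $\alpha|P^\top P|^2<1$ on $\mathcal K$. There is $t>0$ such that, for each $P\in\mathcal K$ and each $d\times k$ frame $U\perp w_\star$,*
$$
F\big((x+PU^\top)(I+tUU^\top),h\big)=f_d+o_P(1).
$$

*Proof.* **Symmetrization.** Rotations fixing $w_\star$ show that the law of the left side does not depend on $U$. We may thus take $U$ uniform among frames orthogonal to $w_\star$. By evenness, we may also multiply each sample $(Y^\mu,h^\mu)$ by an independent uniform sign.

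Given $U$, the resulting data still satisfy $h^\mu=Y^\mu w_\star$. With respect to standard Gaussian data, they have density
$$
\Lambda_U=\prod_\mu\phi_{P,t}(Y^\mu U),
$$
where $\phi_{P,t}$ is the density of $\frac12\sum_\pm\mathcal N(\pm(1+t)P,(1+t)^2I)$ relative to the standard Gaussian on $\mathbb R^{L\times k}$. By (4), it suffices to bound
$$
\mathbb E_0(\mathbb E_U\Lambda_U)^2=\mathbb E\,\Psi_t(\Omega)^n,\qquad \Psi_t(\Omega)=\mathbb E_0\big[\phi_{P,t}(Y^1U)\,\phi_{P,t}(Y^1U')\big],
$$
where $U'$ is an independent copy of $U$ and $\Omega=U^\top U'$.

**One sample.** Since $\phi_{P,0}(y)=e^{-|P|^2/2}\cosh\langle P,y\rangle$,
$$
\Psi_0(\Omega)=\cosh\langle P^\top P,\Omega\rangle\le\exp\big(\tfrac12|P^\top P|^2|\Omega|^2\big).
$$
The matrices $Y^1U$ and $Y^1U'$ have cross-covariance $I_L\otimes\Omega$. The associated Mehler operator preserves the Hermite degree and has norm at most $\|\Omega\|^j$ in degree $j$. The function $\phi_{P,t}-1$ is even and centered, so it only has degrees $j\ge2$. Therefore
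$$
|\Psi_t(\Omega)-\Psi_0(\Omega)|\le\Delta_t|\Omega|^2,\qquad \Delta_t=\sup_{P\in\mathcal K}\|\phi_{P,t}-\phi_{P,0}\|_{L^2}\big(\|\phi_{P,t}\|_{L^2}+\|\phi_{P,0}\|_{L^2}\big).
$$
For $t\le1/4$ we have $(1+t)^2<2$, and dominated convergence makes $(P,t)\mapsto\phi_{P,t}$ continuous in $L^2$. So $\Delta_t\to0$ as $t\to0$. Choose $t>0$ with $\alpha(|P^\top P|^2+2\Delta_t)<1$ on $\mathcal K$. Then $\Psi_t(\Omega)^n\le e^{\gamma d|\Omega|^2/2}$ for some $\gamma<1$ and all large $d$.

**Averaging over frames.** Let $G$ be a standard Gaussian matrix with $k$ columns in $w_\star^\perp$. Write $G=U'(G^\top G)^{1/2}$, where the two factors are independent. We have $\mathbb E(G^\top G)^{1/2}=\kappa_dI$ with $\kappa_d^2/d\to1$, so $\mathbb E[U^\top G\mid U,U']=\kappa_d\Omega$. For $\gamma<\gamma'<1$ and large $d$, Jensen's inequality gives
$$
\mathbb E\,e^{\gamma d|\Omega|^2/2}\le\mathbb E\,e^{\gamma'|U^\top G|^2/2}=(1-\gamma')^{-k^2/2}. \tag{6}
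$$
This proves the lemma. ∎

**Proof of Theorem 4.1.** Write $p=\Gamma^{1/2}U^\top$ with $U$ a $d\times L$ frame. Since $U^\top w_\star=o_P(1)$, (2) lets us move $U$ by $o_P(1)$ so that $U\perp w_\star$.

Let $k=\min(r,L)$. For an $L\times k$ frame $O$, put $P_O=\Gamma^{1/2}O$ and $U_O=UO$. Eigenvalue interlacing gives
$$
|P_O^\top P_O|^2=|O^\top\Gamma O|^2\le1/\alpha_p .
$$
Take $t$ from Lemma B.1 for the set consisting of $0$ and all the $P_O$. For each $O$,
$$
F_O:=F\big((x+P_OU_O^\top)(I+tU_OU_O^\top),h\big)=f_d+o_P(1).
$$
W.h.p. $F_O$ is Lipschitz in $O$ with a constant independent of $d$. A finite net therefore makes the convergence uniform in $O$.

Given $w$, choose $O$ whose range contains the columns of $U^\top w$. Then $pw=P_OU_O^\top w$ and $|U_O^\top w|=|U^\top w|$. By (5),
$$
\mathcal R(w;x+p,h)=\mathcal R(w;x+P_OU_O^\top,h)\ge f_d+c_t|U^\top w|^2-o_P(1), \tag{7}
$$
uniformly in $w$.

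Replacing $P_O$ by $0$ gives the same lower bound for $\mathcal R(w;x,h)$. Since $F(x,h)=f_d+o_P(1)$, a minimizer $w_0$ of $\mathcal R(\cdot\,;x,h)$ has $U^\top w_0=o_P(1)$. By (2),
$$
F(x+p,h)\le\mathcal R(w_0;x+p,h)=f_d+o_P(1).
$$
Together with (7) and $|m|^2\le s_1|U^\top w|^2$, this proves the theorem. ∎

**Proof of Proposition 4.4.** Use the notation of Lemma B.1 with $P=\Gamma^{1/2}$ and $t=0$, and let $v=w/|w|$. The two invariances of the algorithm allow the same symmetrization. Since $|vv^\top|\le1$,
$$
\mathbb E|U^\top v|^2=\mathbb E_0\big\langle\mathbb E_U[\Lambda_UUU^\top],vv^\top\big\rangle\le\Big(\mathbb E_0\big|\mathbb E_U[\Lambda_UUU^\top]\big|^2\Big)^{1/2}=\big(\mathbb E\,|\Omega|^2\Psi_0(\Omega)^n\big)^{1/2}.
$$
Use $|\Omega|^2\le\frac2{\eta d}e^{\eta d|\Omega|^2/2}$ with $\eta$ small, and then (6). The right side is $O(d^{-1/2})$. ∎

## Appendix C. Proof of Theorem 4.2

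We use the following result ([16] and [17, Ch. 6]). Let $c_1,\dots,c_k>0$, $\Sigma_0=\bigoplus_ic_iI_d$, and
$$
\psi(y)=y+\frac y\alpha\sum_i\frac{c_i}{y-c_i}.
$$
The top eigenvalue of the sample covariance of $n$ independent $\mathcal N(0,\Sigma_0)$ vectors tends to $\psi_0=\min_{y>\max c_i}\psi(y)$. Now replace finitely many eigenvalues of $\Sigma_0$ by fixed values, the largest being $y_0>\max c_i$. If $\psi'(y_0)>0$, the top sample eigenvalue tends to $\psi(y_0)>\psi_0$.

**Part (a).** Write $p=\sum_i\sqrt{s_i}\,a_i\mathbf e_i^\top$ in singular value form. Let $k=\min(r,\operatorname{rank}p)$ and $c_i=\alpha_ps_i/(1+\alpha_ps_i)$. With $z_{\cdot i}$ the $i$-th column of $z$, set
$$
u(z)=\sum_{i\le k}\sqrt{c_i}\,a_i^\top z_{\cdot i},\qquad \mathtt S(z)=\frac{S_0+u(z)^2I}{1+u(z)^2},\qquad \mathtt T\equiv I .
$$
Then $\ell(z)=\frac{L-1}2(1+u(z)^2)^{-2}$. With $\kappa=L-1$, for all $z$,
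$$
-\kappa|u(z)|^2\le\ell(z)-\ell(0)\le-\kappa|u(z)|^2+C|z|^4. \tag{8}
$$

Let $z^\mu=(x^\mu+p)w$. The quadratic form $\mathcal Q_p(w)=\frac1n\sum_\mu|u(z^\mu)|^2$ is the empirical second moment of $n$ vectors with law $\mathcal N(\nu,\Sigma_0)$, where $\nu=(\sqrt{c_is_i}\,\mathbf e_i)_{i\le k}$.

Their data matrix is $N+\mathbf 1\nu^\top$, and the law of $N$ is invariant under rotations of $\mathbb R^n$. Replacing $\mathbf 1$ by an independent standard Gaussian vector therefore leaves the limiting top eigenvalue unchanged. The rows then have law $\mathcal N(0,\Sigma_0+\nu\nu^\top)$. Since $c_i/(1-c_i)=\alpha_ps_i$,
$$
\sum_i\frac{c_is_i}{1-c_i}=1,\qquad \psi'(1)=1-\frac1\alpha\sum_i\frac{c_i^2}{(1-c_i)^2}=1-\frac{\alpha_p}\alpha>0 .
$$
The first identity says that the top eigenvalue of $\Sigma_0+\nu\nu^\top$ is $1$. So the top eigenvalue of $\mathcal Q_p$ tends to $\psi(1)$. Without encodings it tends to $\psi_0<\psi(1)$.

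Take $2\kappa\alpha\psi_0<\lambda<2\kappa\alpha\psi(1)$. By the lower bound in (8), w.h.p. $F(x,h)$ is attained at $w=0$.

Let $v$ be a top unit eigenvector of $\mathcal Q_p$, chosen as a function of $\mathcal Q_p$. Rotations of the sample index that fix $\mathbf 1$ preserve both $\mathcal Q_p$ and the law of the data. At $w=v$, each vector $(z^\mu_{ij})_\mu$ has norm $O(\sqrt n)$, and its component orthogonal to $\mathbf 1$ has a uniform direction. Hence $\sum_\mu|z^\mu|^4\le Cn$ w.h.p. The upper bound in (8) gives
$$
\mathcal R(tv;x+p,h)-F(x,h)\le-t^2\big(\kappa\alpha\psi(1)-\lambda/2-o_P(1)\big)+Ct^4 .
$$
This is below a negative constant for small fixed $t$, and (3) applies.

**Part (b).** Take $u(z)=z^\top a$. Up to a constant factor, $\mathcal Q_p$ is a direct sum of $r$ copies of the form used above for $r=1$, whose threshold is $1/s_1^2$. So it suffices to prove (8) with $\kappa=\delta/L$.

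Note that $a\perp\mathbf 1$. With $D=\mathtt S(z)-S_0$,
$$
\ell(z)-\ell(0)=-\delta\,a^\top Da+\tfrac12|D|^2,\qquad D=\tfrac1Lzz^\top(I-S_0)+O(|z|^4). \tag{9}
$$
As $\ell$ is bounded, this gives the upper bound in (8). For $\delta\le1/(4L)$, the lower bound follows from
$$
a^\top Da\le|z^\top a|^2/L+2L|D|^2. \tag{10}
$$
If $|D|\ge1/(2L)$, then (10) holds because $a^\top Da\le|D|$. Otherwise $|LD_{ij}|\le1/2$ for all $i,j$. Now $\log(1+LD_{ij})$ differs from $(zz^\top)_{ij}$ by a term depending only on $i$, so
$$
\sum_{i,j}a_ia_j\log(1+LD_{ij})=|z^\top a|^2 .
$$
The bound $|y-\log(1+y)|\le y^2$ for $|y|\le1/2$ then gives (10).

For $L=2$, let $\varsigma$ be the logistic function and $z_1,z_2$ the rows of $z$. Since $\varsigma$ is $\frac14$-Lipschitz,
$$
a^\top Da=\varsigma\big(z_1\cdot(z_1-z_2)\big)-\varsigma\big(z_2\cdot(z_1-z_2)\big)\in\big[0,\,|z^\top a|^2/2\big]. \tag{11}
$$
So the lower bound in (8) holds for every $\delta\in(0,1]$. ∎

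## Appendix D. Proof of Theorem 4.3

**A smoothed and stretched model.** Let $\zeta^\mu=\varepsilon_\mu h^\mu$, with independent uniform signs $\varepsilon_\mu$. As $\mathtt T$ is even, $h$ can be replaced by $\zeta$ in $\mathcal R$. For $b\in[1,2]$, $\kappa=1-1/d$ and independent $g^\mu\sim\mathcal N(0,I_L)$, define
$$
x_b^\mu=\big(\sqrt{b\kappa}\,\varepsilon_\mu\zeta^\mu+\sqrt{1-\kappa}\,g^\mu\big)w_\star^\top+x^\mu(I-w_\star w_\star^\top).
$$
Since $pw_\star=o_P(1)$, for $b=(1+t)^2$ we have
$$
\|(x+p)(I+tw_\star w_\star^\top)-(x_b+p)\|=o_P(\sqrt d).
$$
By (2) and (5), it suffices to show that $F(x_b+p,\zeta)-F(x_1+p,\zeta)=o_P(1)$ for some $b>1$. Let $\mathbb P_0$ be the law under which the data and $\zeta$ are independent standard Gaussians. We verify the hypothesis of (4) for the law of $(x_b,\zeta)$, for all $b\ge1$ close to $1$.

**Second moment.** Let $\varrho$ be the inner product of two independent uniform unit vectors, and let $y_\mu=|\zeta^\mu|^2$. Mehler's formula, averaged over the signs, gives
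$$
\mathbb E_0[\Lambda^2\mid\zeta]=\mathbb E_\varrho\prod_\mu K(\kappa\varrho,by_\mu),\qquad K(\varrho,y)=\frac{e^{-y\varrho^2/(1-\varrho^2)}}{(1-\varrho^2)^{L/2}}\cosh\frac{y\varrho}{1-\varrho^2}.
$$
For $|\varrho|\ge1/2$ we have $\partial_y\log K\le|\varrho|/(1+|\varrho|)\le2\varrho^2$. For $|\varrho|\le1/2$ we have $\partial_y\log K\le y\varrho^2/(1-\varrho^2)^2\le2y\varrho^2$. Hence
$$
K(\varrho,by)\le K(\varrho,y)\,e^{2(b-1)\varrho^2y(1+2y)} .
$$
The moment generating function of $\chi^2_L$ gives
$$
\mathbb E\,K(\varrho,y_\mu)=\tfrac12\big[(1-\varrho)^{-L}+(1+\varrho)^{-L}\big]\le(1-\varrho^2)^{-L(L+1)/2}.
$$
For the inequality, compare the coefficients of $\varrho^{2j}$. The left one counts monomials of degree $2j$ in $L$ variables. The right one counts multisets of $j$ quadratic monomials, and multiplication maps these onto the former.

For large $C$, the event $E=\{\sum_\mu y_\mu(1+2y_\mu)\le Cn\}$ holds w.h.p. Using $e^{\varrho^2}\le(1-\varrho^2)^{-1}$,
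$$
\mathbb E_0[\mathbf 1_E\Lambda^2]\le\mathbb E_\varrho\,(1-\varrho^2)^{-\frac n2[L(L+1)+4C(b-1)]}.
$$
The density of $\varrho$ is $O(\sqrt d)\,(1-\varrho^2)^{(d-3)/2}$. The right side is therefore $O(\sqrt d)$ whenever $\alpha[L(L+1)+4C(b-1)]<1$, which holds for $b$ close to $1$. ∎

## Appendix E. Proof of Theorem 5.1

Write $p=\sqrt s\,a\mathbf e^\top$ with $|\mathbf e|=1$. As in Appendix B, we may assume $\mathbf e\perp w_\star$. Let $X^\mu$ be $x^\mu$ with its components along $\mathbf e$ and $w_\star$ removed. Put
$$
\varphi(z,h)=\ell(z,h)+\tfrac\lambda2|z|^2,\qquad b(h)=a^\top\mathtt T(h)a .
$$
By (11), $b\ge0$. Since $\mathtt S(ua)=S_0+\tanh(u^2/2)\,aa^\top$, the supremum of $b$ is $1-\omega+\omega\delta>\lambda$, and
$$
\varphi(ua,h)-\varphi(0,h)=-\tfrac12\big(b(h)-\lambda\big)u^2+O(u^4).
$$
So there are $u,c>0$ and a set $H$ of Gaussian measure $\pi_H>0$ on which $\varphi(ua,h)\le\varphi(0,h)-c$.

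**Part (a).** Theorems 4.1 and 4.3 give $m,\theta\to0$. As $\mathcal R$ is Lipschitz in $w$, it remains to find a $w$ that improves on $w=0$ by a constant.

For small $\eta>0$, let $\mathcal I=\{\mu\le\eta n:h^\mu\in H\}$, and let $X_{\mathcal I}$ stack the corresponding $X^\mu$. Take
$$
w=X_{\mathcal I}^\top(\mathbf 1\otimes ua)/d .
$$
W.h.p. $\|X_{\mathcal I}X_{\mathcal I}^\top/d-I\|=O(\sqrt\eta)$. So the projections $z^\mu$, $\mu\in\mathcal I$, equal $ua$ up to a root mean square error $O(\sqrt\eta)$, and $|w|^2=(1+O(\sqrt\eta))\,u^2|\mathcal I|/d$. Relative to $w=0$, these samples and the penalty together contribute at most $-c\pi_H\alpha\eta+O(\eta^{3/2})$.

Given $w$ and $h$, the other $z^\mu$ are independent $\mathcal N(0,|w|^2I_2)$ vectors. By the expansion of $D$ in (9), each has
$$
\mathbb E\,[\ell(z^\mu,h^\mu)-\ell(0,h^\mu)]=-\tfrac12b(h^\mu)|w|^2+O(|w|^4)\le O(\eta^2).
$$
By the law of large numbers, the total change is w.h.p. below a negative constant when $\eta$ is small.

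**Part (b).** Assume $\alpha\le1/8$, so that $\theta\to0$ by Theorem 4.3. Let $\zeta(h)$ be a measurable minimizer of $\varphi(\cdot,h)$, with its sign chosen so that $a\cdot\zeta\ge0$. Put $e_1=\mathbb E\varphi(\zeta(h),h)$ and $\bar u=\mathbb E\,a\cdot\zeta(h)$. If $a\cdot z=0$, then $\mathtt S(z)=S_0$ and $\varphi(z,h)\ge\varphi(0,h)$. So $a\cdot\zeta>0$ on $H$, and $\bar u>0$.

The extreme singular values of $x/\sqrt d$ and of the stack $X/\sqrt d$ tend to $1\pm\sqrt{2\alpha}$. From $|w|^2\ge|xw|^2/\|x\|^2$ and $\ell\ge0$ we get
$$
F(x,h)\ge\alpha e_1(1+\sqrt{2\alpha})^{-2}-o_P(1). \tag{12}
$$

With encodings, take $w=\beta\mathbf e+w_\perp$, where $w_\perp$ is the least-norm solution of
$$
X^\mu w_\perp=\zeta(h^\mu)-\beta\sqrt s\,a-\beta x^\mu\mathbf e\qquad\text{for all }\mu .
$$
Then $z^\mu=\zeta(h^\mu)$, and
$$
|w|^2\le(1-\sqrt{2\alpha})^{-2}\Big[\beta^2+\alpha\big(\mathbb E|\zeta|^2-2\beta\sqrt s\,\bar u+\beta^2(s+2)\big)\Big]+o_P(1).
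$$
Optimizing over $\beta$ gives
$$
F(x+p,h)\le\alpha(1-\sqrt{2\alpha})^{-2}\Big[e_1-\frac{\lambda\bar u^2}2\,\frac{\alpha s}{1+2\alpha+\alpha s}\Big]+o_P(1). \tag{13}
$$
If $\alpha s^2\ge C_0$, the last fraction is at least $\frac13\min(\sqrt{C_0\alpha},1)$. The prefactors in (12) and (13) have ratio $1+O(\sqrt\alpha)$, and $e_1$ and $\bar u$ do not depend on $s$ or $\alpha$. For $C_0$ large and $\alpha_0$ small, (13) is thus strictly below (12), and (3) applies. ∎

## Appendix F. Proof of Theorem 5.2

By (2), it suffices to prove a strict gap for $p=0$ and $w=\sqrt q\,v$, with $v$ a unit vector orthogonal to $w_\star$. The restriction $X$ of $x$ to $w_\star^\perp$ is a standard Gaussian matrix independent of $h$.

**A strict variance bound.** Put
$$
f(\xi,h)=\frac Vq\,\mathcal M(\sqrt q\,\xi,h)=\min_z\Big\{\tfrac12|z-\xi|^2+\frac Vq\,\ell(\sqrt q\,z,h)\Big\}.
$$
This function is bounded, even and Lipschitz in $\xi$. Almost everywhere, $\nabla f=\xi-\mathrm{prox}(\sqrt q\,\xi,h)/\sqrt q$. So (1) says that $\alpha\,\mathbb E|\nabla f|^2=1$.

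An even function has no Hermite component of degree one. Hence $\operatorname{Var}(f\mid h)\le\frac12\mathbb E[|\nabla f|^2\mid h]$. Equality forces $f(\cdot,h)$ to be a polynomial of degree at most two, and thus a constant, since it is bounded. As $\mathbb E|\nabla f|^2>0$, we conclude that
$$
\chi:=\alpha\,\mathbb E\operatorname{Var}(f\mid h)<\tfrac12 .
$$

**Comparison.** Condition on labels $h$ for which the empirical averages of $\mathbb E[f\mid h^\mu]$ and $\operatorname{Var}(f\mid h^\mu)$ are within $o(1)$ of their means. Fix a small $t>0$ and a large $C$. Let
$$
\mathcal Z=\Big\{z\in\mathbb R^{nL}:\ |z|\le C\sqrt d,\quad \frac Vq\sum_\mu\ell(\sqrt q\,z^\mu,h^\mu)\le d\big(\alpha\mathbb Ef-\tfrac12+t^2\big)\Big\}.
$$
When $\|X\|\le C\sqrt d$, the inequality $\mathcal R(\sqrt q\,v;x,h)\le\epsilon_{\rm RS}+qt^2/V$ is equivalent to $Xv\in\mathcal Z$. We must show that $\Pi=\mathbb P(\exists v:Xv\in\mathcal Z)$ tends to zero. We may assume $\mathcal Z\ne\emptyset$.

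Let $g\in\mathbb R$, $\xi\in\mathbb R^{nL}$ and $\gamma\in w_\star^\perp$ be independent standard Gaussians. For unit vectors $u$, compare the processes
$$
u\cdot(Xv-z)+g\qquad\text{and}\qquad u\cdot(\xi-z)+\gamma\cdot v .
$$
They have equal means. Their covariances differ by $(1-u\cdot u')(1-v\cdot v')\ge0$, which vanishes when $v=v'$. By Gordon's theorem [14], $\min_{v,\,z\in\mathcal Z}\max_u$ of the first process stochastically dominates that of the second. Therefore
$$
\Pi\cdot\mathbb P(g\le-t\sqrt d)\le\mathbb P\big(\operatorname{dist}(\xi,\mathcal Z)\le|\gamma|-t\sqrt d\big). \tag{14}
$$

**Large deviations.** Let $W=\sum_\mu f(\xi^\mu,h^\mu)-d\alpha\mathbb Ef$. The definitions of $f$ and $\mathcal Z$ give
$$
\operatorname{dist}(\xi,\mathcal Z)^2\ge d(1-2t^2)+2W .
$$
Outside an event of probability $e^{-2t^2d+o(d)}$, we have $|\gamma|\ge(1-2t)\sqrt d$. Then $(|\gamma|-t\sqrt d)^2\le|\gamma|^2-(2t-5t^2)d$, and the event on the right of (14) implies
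$$
|\gamma|^2-d-2W\ge(2t-7t^2)\,d .
$$
The left side is a sum of independent, uniformly subexponential variables. It has mean $o(d)$ and variance $(2+4\chi+o(1))d$. By Bernstein's inequality, this event has probability at most
$$
\exp\Big(-d\Big[\frac{t^2}{1+2\chi}-O(t^3)\Big]+o(d)\Big).
$$
On the other hand, $\mathbb P(g\le-t\sqrt d)=e^{-t^2d/2+o(d)}$, and $1+2\chi<2$. For small $t$, (14) gives $\Pi\to0$. ∎

## Appendix G. Proof of Theorem 5.3

**The two wells.** Let $\varphi(z)=\ell(z)+\lambda|z|^2/2$, and write $z=ua+v(1,1)/\sqrt2$. By (11), and because $\varsigma'$ is even and unimodal,
$$
\tau:=a^\top\mathtt S(z)a=\varsigma(uv+u^2)-\varsigma(uv-u^2)\in[0,\tanh(u^2/2)].
$$
Hence
$$
\varphi(z)\ge\tfrac12(\delta-\tau)^2+\lambda\operatorname{artanh}\tau+\tfrac\lambda2v^2,
$$
with equality when $v=0$. The first two terms are strictly convex in $\tau$ and are minimized at $\tau_0$. So $\min\varphi=e_1$, attained exactly at $\pm u_0a$. By continuity and quadratic growth, for each $\eta>0$ there is $C_\eta$ with
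$$
\operatorname{dist}(z,\{\pm u_0a\})^2\le\eta+C_\eta\big(\varphi(z)-e_1\big). \tag{15}
$$

**Eliminating the weights.** For $\alpha<1/2$, the matrix $G=(x+p)(x+p)^\top/d$ is almost surely invertible. Taking the least-norm $w$ with given projections $z$,
$$
d\,F(x+p,h)=\min_{z\in\mathbb R^{2n}}\Big\{\sum_\mu\ell(z^\mu)+\frac\lambda2z^\top G^{-1}z\Big\}.
$$
Let $\bar a=(\mathbf 1\otimes a)/\sqrt n$. The cross terms between $x$ and $p$ in $G$ have norm $O(\alpha\sqrt s)=O(\alpha^{3/4})$ w.h.p., so
$$
G=xx^\top/d+J\sqrt\alpha\,\bar a\bar a^\top+O(\alpha^{3/4}).
$$

**Coupling with a Gaussian matrix.** Let $W$ be a GOE matrix of size $2n$ with off-diagonal variance $1/n$. Both $W$ and $(xx^\top/d-I)/\sqrt\alpha$ are orthogonally invariant. Couple them with the same eigenvectors, matching the eigenvalues in order.

As $d\to\infty$, their spectra, including the edges, converge to a semicircle law and a rescaled Marchenko–Pastur law [17]. As $\alpha\to0$, the second law and its edges converge to those of the first. The limiting quantile functions are continuous, so the two matrices differ by $o(1)$ in operator norm. Thus
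$$
G^{-1}=I-\sqrt\alpha\,H+o(\sqrt\alpha),\qquad H=W+J\bar a\bar a^\top,\qquad\|H\|=O(1).
$$

**Reduction to signs.** Minimizers have $|z|^2\le Cn$, so
$$
d\,F(x+p,h)=\min_{|z|^2\le Cn}\Big\{\sum_\mu\varphi(z^\mu)-\frac\lambda2\sqrt\alpha\,z^\top Hz\Big\}+o(\sqrt\alpha)\,n .
$$
A minimizer of the braces has $\sum_\mu(\varphi(z^\mu)-e_1)=O(\sqrt\alpha)\,n$. By (15), it lies within $o(\sqrt n)$ of $u_0\,\varepsilon\otimes a$ for some $\varepsilon\in\{\pm1\}^n$. Using $\varphi\ge e_1$ for the lower bound and these points for the upper bound,
$$
d\,F(x+p,h)=ne_1-\lambda u_0^2\sqrt\alpha\,\max_\varepsilon\Big\{\tfrac12\varepsilon^\top W'\varepsilon+\frac J{2n}\Big(\sum_\mu\varepsilon_\mu\Big)^2\Big\}+o(\sqrt\alpha)\,n .
$$
Here $W'=(I\otimes a)^\top W(I\otimes a)$ is a GOE matrix of size $n$ with off-diagonal variance $1/n$. Its diagonal contributes $O_P(1)$, and the maximum divided by $n$ concentrates by Gaussian concentration.

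It remains to check that the limit $\mathcal E(J)$ exists. The SK ground state energy in an external field $y$ has a limit $\mathcal G(y)$, given by the Parisi formula [18]. For $J>0$ and $|t|\le1$ we have $Jt^2/2=\max_{|y|\le J}(yt-y^2/(2J))$. The energy per spin is $1$-Lipschitz in $y$, so
$$
\mathcal E(J)=\max_{|y|\le J}\Big\{\mathcal G(y)-\frac{y^2}{2J}\Big\},\qquad\mathcal E(0)=\mathcal G(0).
$$
This proves the theorem. ∎

Finally, $\mathcal E(J)\ge J/2$ follows by taking $\varepsilon=\mathbf 1$, and $\mathcal E(0)\le\sqrt{2/\pi}$ follows from the Sudakov–Fernique comparison with $\sum_\mu g_\mu\varepsilon_\mu$. So $\mathcal E(J)>\mathcal E(0)$ when $J^2>8/\pi$. With (3), this gives the last claim of Section 5.
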